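# How Much Overlap Saves in Biclustering: Two Sharp Error Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ overlapping biclusters cover an $n\times m$ matrix, and that row and column effects fit each of them to within $\varepsilon$ in every entry. Fix $\gamma\in(0,1)$. We prove that recursive splitting of rows and columns yields $k^{O(\log k)}$ mutually exclusive biclusters fitted to within $(2+\gamma)\varepsilon$, whatever the size of the matrix. At tolerance $(2-\gamma)\varepsilon$, exponentially many can be necessary. Squared error also has a sharp threshold. Let $D$ be the total squared disagreement of the $k$ fits on their pairwise overlaps. Recursive splitting into $k^{O(\log^2k)}\log(2n)\log(2m)$ blocks reproduces all the fits with total squared error at most $(1+\gamma)D$, while error $(1-\gamma)D$ can require $2^{\Omega(\sqrt k)}$ blocks. Both thresholds persist when the fits include an interaction term of fixed rank. We deduce bounds for the mean squared residue.

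**Keywords:** biclustering, overlap, mean squared residue, divisive clustering, communication complexity

## Introduction

A gene can follow one group of genes under some conditions and a different group under others. A description of an expression matrix should therefore let the grouping of genes depend on the conditions. One way to achieve this, going back to Hartigan (1972), is to split the rows or the columns and recurse on the parts. The result is a hierarchy of mutually exclusive blocks.

Cheng and Church (2000) argued for a more flexible description, in which submatrices may overlap and each is approximately a sum of row and column effects. They scored such a *bicluster* by its mean squared residue, and they discussed the problem of covering a matrix by few biclusters, with or without overlap. Overlap has since become a standard criterion for classifying methods (Madeira and Oliveira, 2004), and it continues to motivate algorithms (Whang and Dillhon, 2020; Bentert, Drange, and Haugen, 2025).

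We ask how much this flexibility saves. If $k$ overlapping biclusters describe a noisy matrix, how many exclusive ones describe it nearly as well? Grouping rows and columns by the biclusters they belong to gives $4^k$ blocks. We know of no subexponential bound in the literature for biclusters that have both row and column effects and noise.

The answer changes abruptly with the error allowed. Fix $\gamma\in(0,1)$, and suppose that the $k$ biclusters cover the matrix.

- **Uniform error.** If each bicluster is fitted to within $\varepsilon$, then $k^{O(\log k)}$ hierarchical blocks attain error $(2+\gamma)\varepsilon$ (Theorem 3). Error $(2-\gamma)\varepsilon$ can require $2^{\Omega(k)}$ exclusive blocks, hierarchical or not (Theorem 1).
- **Squared error.** If the fits have total squared disagreement $D$ on their overlaps, then $k^{O(\log^2k)}\log(2n)\log(2m)$ hierarchical blocks reproduce them with error $(1+\gamma)D$ (Theorem 4). Error $(1-\gamma)D$ can require $2^{\Omega(\sqrt k)}$ hierarchical blocks (Theorem 2).

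The closest earlier work is in communication complexity, where a recursive splitting is called a protocol. Aho, Ullman, and Yannakakis (1983) turned a cover of a binary matrix by $k$ constant rectangles into a protocol with $k^{O(\log k)}$ leaves. Razborov (1990) showed that this is optimal. Their upper bound relies on the disjointness of rectangles with different values, and it also handles constant fits with uniformly bounded noise. An additive bicluster, however, has a real parameter for every row and column, and there is no single value to compare. Under squared error, even constant fits with very different values can intersect.

Harsha, Jain, and Radhakrishnan (2016) obtained average-case protocols from fractional partitions under product distributions. Smyth (2002) proved a related theorem for decision trees. Those results concern Boolean functions and an additive allowance for error. Theorem 4 concerns unbounded real fits and arbitrary overlap, and its guarantee is multiplicative, with the best constant.

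We first prove the lower bounds. The upper bounds then come in two stages. The first stage replaces a few rows and columns by weighted combinations lying inside a single bicluster. This reduces the problem to constant fits. The second stage treats constant fits with the optimal factor, separately for each measure of error.

## Methods

Let $A=(a_{ij})$ be a real matrix with row set $X$ and column set $Y$, where $|X|=n$ and $|Y|=m$. A *rectangle* is a set $R=I\times J$ of cells. We write $\|F\|_R^2$ for the sum of the squared entries of $F$ on $R$, and $z_+=\max(z,0)$.

Throughout, the integer $r\ge0$ and the number $\gamma\in(0,1)$ are fixed, and $k\ge2$. Implied constants may depend on $r$ and $\gamma$, but on nothing else.

**Definition 1.** A matrix has *order $r$* if its entries are $p_i+q_j+b_{ij}$, where $(b_{ij})$ has rank at most $r$. A *family* consists of rectangles $R_t=I_t\times J_t$ for $t\in[k]$, each with a *fit* $F_t$ of order $r$ defined on it. Empty rectangles are allowed and ignored. A cell is *covered* if it lies in some $R_t$, and the family is a *cover* if every cell is covered. The *disagreement* of the family is

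$$D=\sum_{s<t}\|F_s-F_t\|^2_{R_s\cap R_t}.\tag{1}$$

Order 0 is the additive model of Cheng and Church. Order 1 includes their inverted rows, as well as shifting and scaling patterns (Aguilar-Ruiz, 2005). A matrix of order $r$ has rank at most $r+2$, and adding a constant preserves its order.

**Definition 2.** A partition into rectangles is *divisive* if it arises from the single block $X\times Y$ by repeatedly splitting one block according to a partition of its rows or of its columns. The parts need not be contiguous, and different blocks are split independently. A *divisive model* is a matrix $G$ together with a divisive partition, such that $G$ has order $r$ on every block.

We use a standard fact about bases of maximum volume, called barycentric spanners by Awerbuch and Kleinberg (2004).

**Lemma 1.** (a) Every finite set of vectors has a linearly independent subset in terms of which all its members have coefficients in $[-1,1]$.

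(b) Let $B$ have rank at most $d$ and entries in $[-M,M]$, and let $0<\zeta\le1$. The rows and the columns can each be divided into at most $(5d/\zeta)^d$ classes so that $B$ varies by at most $\zeta M$ on each product of classes.

*Proof.* For (a), choose from the set a basis of its span with maximum volume, and use Cramer's rule.

For (b), apply (a) to the rows to write $B_{ij}=\sum_h c_{ih}B_{i_hj}$, with at most $d$ terms and $|c_{ih}|\le1$. Divide each of $[-1,1]$ and $[-M,M]$ into $\lceil4d/\zeta\rceil$ equal intervals. Classify rows by the intervals containing the $c_{ih}$, and columns by those containing the $B_{i_hj}$. Each term then varies by at most $\zeta M/d$. □

### Lower Bounds

The first construction is a game of the kind introduced by Karchmer and Wigderson (1990). The encoding used to count partitions is the passage from rectangles to span programs (Razborov, 1990; Gál, 2001).

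**Theorem 1.** For infinitely many $k$ there is a matrix with a cover by $k$ constant fits, each accurate to within $\varepsilon=1/2$, that has the following property. Every partition into rectangles with fits of order $r$ accurate to within $(2-\gamma)\varepsilon$ has $\Omega(2^{k/4})$ blocks.

*Proof.* Let $k=4\ell$ and $N=2^\ell\ge8$. Color the $N^2$ points of $\{0,1\}^\ell\times\{0,1\}^\ell$ black and white, using both colors. The rows are the black points $(x,y)$, the columns are the white points $(x',y')$, and the entries are

$$\mathbf 1[x=x']-\mathbf 1[y=y'].$$

For a position $h$ and a bit $b$, the rectangle given by $x_h=b\ne x'_h$ has entries in $\{-1,0\}$. Fit it by $-1/2$. Likewise fit the rectangle $y_h=b\ne y'_h$ by $1/2$. A black point and a white point differ somewhere, so these $k$ rectangles form a cover.

Consider a partition into $K$ blocks with error at most $1-\gamma/2$. Its fits lie in $[-2,2]$. They are at least $\gamma/2$ at an entry $1$, and at most $-\gamma/2$ at an entry $-1$. By Lemma 1(b), we can refine it to $K'=O(K)$ rectangles, none of which contains both $1$ and $-1$.

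Call a set of points a *stripe* if membership depends only on the first coordinate or only on the second. There are at most $2^{N+1}$ stripes. In a rectangle with no entry $1$, the rows and columns use disjoint sets of first coordinates. With no entry $-1$, the same holds for second coordinates. So each of the $K'$ rectangles has a stripe containing all its rows and none of its columns.

View $z\in\mathbb F_2^{K'}$ as a selection of rectangles. Let $\mathcal Z$ be the affine subspace of selections in which every column belongs to an odd number of the selected rectangles. We claim that a point is black exactly when some $z\in\mathcal Z$ selects only rectangles whose stripes contain the point. For a black point, select the rectangles that meet its row. For a white point, every $z\in\mathcal Z$ selects a rectangle meeting its column, and the stripe of that rectangle omits the point.

Thus the stripes and $\mathcal Z$ determine the coloring. The space $\mathbb F_2^{K'}$ has at most $2^{K'(K'+1)}$ affine subspaces. The number of colorings that admit $K'\le N/2$ is therefore at most

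$$\frac N2\,2^{(N+1)N/2}\,2^{(N/2)(N/2+1)}<2^{N^2}-2.$$

Some coloring with both colors forces $K'>N/2$. □

For squared error, we ask one matrix $G$ to reproduce every fit. The cellwise mean of the fits achieves $\sum_t\|F_t-G\|_{R_t}^2\le D/2$. For additive fits it is a divisive model with at most $4^k$ blocks. The next theorem shows that every factor below 1 is expensive. Its example is a sparse set intersection problem under a product distribution, as in Babai, Frankl, and Simon (1986).

**Theorem 2.** For infinitely many $k$ there is a cover by $k$ constant fits, with $n=m=2^{O(\sqrt k\log k)}$, such that every divisive model satisfying

$$\sum_t\|F_t-G\|^2_{R_t}\le(1-\gamma)D$$

has $2^{\Omega(\sqrt k)}$ blocks.

*Proof.* Put $q=\ell\lceil128(r+2)/\gamma\rceil$ and $\lambda=\ell/q$. Rows and columns are the words in $[q]^\ell$. One member of the cover is the whole matrix, with fit 0. The others are indexed by $t=(h,c)\in[\ell]\times[q]$ and have fit 1. Here $I_t$ and $J_t$ consist of the words whose $h$th letter is $c$. Then $k=\ell q+1=\Theta(\ell^2)$ and $D=\lambda nm$.

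Take the splitting tree of a model $G$ with $K$ blocks. For a node $B$, let $\alpha_t(B)$ and $\beta_t(B)$ be the fractions of its rows in $I_t$ and of its columns in $J_t$. Both equal $1/q$ at the root. Say that $t$ is *exposed* at $B$ if $B$ is the first node on its path at which one of these fractions exceeds $8/q$. A split changes only one of them, so the other is still at most $8/q$.

The function $\phi(z)=z\ln(qz)-z+1/q$ is convex and nonnegative, and $\phi(z)\ge z$ for $z>8/q$. If $t$ is exposed at $B$, it follows that

$$|R_t\cap B|\le\frac8q\,|B|\,\big[\phi(\alpha_t(B))+\phi(\beta_t(B))\big].\tag{2}$$

For fixed $t$ these nodes are disjoint. The fractions at a node are the area-weighted means of those at the leaves below it, so convexity lets us bound the right side of (2) by the corresponding sum over those leaves.

At a leaf $I\times J$, the sum $\sum_c\phi(\alpha_{(h,c)})$ equals $\ln q$ minus the entropy of the $h$th letter of a uniform word of $I$. Subadditivity of entropy gives $\sum_t\phi(\alpha_t)\le\ln(n/|I|)$, and similarly for columns. The sum of (2) over all exposures is therefore at most

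$$\frac8q\sum_{\text{leaves }B}|B|\ln\frac{nm}{|B|}\le\frac{8nm}{q}\ln K.$$

On a leaf $B$, let $U$ be the sum of the indicators of those $R_t$ for which $t$ is exposed nowhere on the path to $B$. All row and column means of $U$ are at most $8\ell/q$, so its operator norm is at most $8\lambda\sqrt{|B|}$. As $G$ has rank at most $r+2$ on $B$,

$$2\langle G,U\rangle_B-\|G\|_B^2\le16\lambda\sqrt{(r+2)|B|}\,\|G\|_B-\|G\|_B^2\le64(r+2)\lambda^2|B|.$$

Discard the error on the exposed parts, and use $(1-G)^2\ge1-2G$ on the others. Including the fit 0, the total error divided by $nm$ is at least

$$\lambda-\frac8q\ln K-64(r+2)\lambda^2\ \ge\ \Big(1-\frac\gamma2\Big)\lambda-\frac8q\ln K.$$

This can be at most $(1-\gamma)\lambda$ only if $\ln K\ge\gamma\ell/16$. □

### List Narrowing

We turn to the upper bounds. Write $S_i=\{t:i\in I_t\}$ and $T_j=\{t:j\in J_t\}$. Suppose that each row $i$ has some *lists*, which are subsets of $[k]$ containing $S_i$. Likewise each column $j$ has some lists containing $T_j$. Fix an ordering of all the lists.

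**Algorithm 1 (List Narrowing).**

**Input:** The lists, and an integer $h\ge1$.

**Output:** A divisive partition.

**Initialization:** The block $X\times Y$ is active and carries the set $L=[k]$.

**Iteration**, for each active block:

1. If $L$ is empty, make the block final. Otherwise call a list *short* if it contains at most $(1-\frac1{2h})|L|$ elements of $L$.
2. Group the rows that have a short list by their first short list $\Lambda$. Split off each group as an active block carrying $L\cap\Lambda$.
3. In the remaining block, do the same with the columns.
4. Make what is left final.

**Lemma 2.** If there are at most $M$ distinct lists, Algorithm 1 produces $(2M+1)^{O(h\log k)}$ blocks. In a block that contains a covered cell, any $2h$ lists belonging to its rows and columns have a common element.

*Proof.* An iteration creates at most $2M+1$ parts, and it shrinks $|L|$ by a factor $1-\frac1{2h}$ in the active ones. Hence the splitting has depth at most $2h\ln k+1$.

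By induction, $L$ contains $S_i\cap T_j$ for every cell of its block. A final block with a covered cell therefore comes from Step 4. Each of its lists omits fewer than $|L|/(2h)$ elements of $L$, so $2h$ lists cannot omit all of $L$. □

The common element need not index a rectangle containing any of the rows or columns in question. We will choose the lists so that this rectangle contains substitutes for them.

### Reduction to Constant Fits

In this section assume, for some $\eta\ge0$, that

$$|F_s-F_t|\le\eta\quad\text{on }R_s\cap R_t\text{, for all }s,t.\tag{3}$$

For each covered cell choose an index $t(i,j)\in S_i\cap T_j$, and put $f_{ij}=F_{t(i,j)}(i,j)$. Set $h=r+3$ and $d=1+h(r+2)$.

**Lemma 3.** Under (3), there is a divisive partition into $k^{O(\log k)}$ blocks with the following property. For any rows $i_1,\dots,i_h$ and columns $j_1,\dots,j_h$ of one block, with repetitions allowed, some $h\times h$ matrix $Z$ of order $r$ satisfies

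$$|f_{i_aj_b}-Z_{ab}|\le d^2\eta\quad\text{whenever }(i_a,j_b)\text{ is covered.}$$

*Proof.* Factor the fits as $F_t(i,j)=\langle x_t(i),y_t(j)\rangle$, with vectors in $\mathbb R^{r+2}$. For $Q\subseteq[k]$ with $|Q|\le h$, let $I_Q=\{i:Q\subseteq S_i\}$. For $i\in I_Q$, form the concatenation

$$\xi_Q(i)=\big(1,(x_t(i))_{t\in Q}\big),$$

which has at most $d$ coordinates.

For each $u\in[k]$, apply Lemma 1(a) to $\{\xi_Q(i):i\in I_Q\cap I_u\}$. Let $P_{Q,u}$ be the set of combinations of the chosen vectors with coefficients in $[-1,1]$. If there are no such vectors, $P_{Q,u}=\{0\}$. Give every row $i\in I_Q$ the list

$$\Lambda_Q(i)=\{u:\xi_Q(i)\in P_{Q,u}\}.$$

This list contains $S_i$. Each $P_{Q,u}$ is defined by at most $2d$ linear inequalities. For fixed $Q$, the list thus depends only on the face containing $\xi_Q(i)$ in an arrangement of at most $2dk$ hyperplanes. There are $O(k^d)$ faces and $O(k^h)$ choices of $Q$, so there are $k^{O(1)}$ distinct lists. Define column lists in the same way from the $y_t(j)$, and run Algorithm 1.

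Now take rows $i_a$ and columns $j_b$ of one block. If none of their cells is covered, take $Z=0$. Otherwise let $Q_a$ consist of the indices $t(i_a,j_b)$, as $b$ ranges over the positions where that cell is covered. Define $Q'_b$ likewise for column $j_b$. By Lemma 2, the $2h$ corresponding lists share an element $u$.

Consequently there are weight vectors $\lambda_a$, supported on $I_{Q_a}\cap I_u$, with

$$\|\lambda_a\|_1\le d,\qquad\sum_i\lambda_a(i)=1,\qquad\sum_i\lambda_a(i)x_t(i)=x_t(i_a)\quad(t\in Q_a).$$

There are analogous column weights $\mu_b$. Put $Z_{ab}=\lambda_a^{\mathsf T}F_u\mu_b$. Since every weight vector sums to 1, the matrix $Z$ has order $r$.

If $(i_a,j_b)$ is covered and $t=t(i_a,j_b)$, then $f_{i_aj_b}=\lambda_a^{\mathsf T}F_t\mu_b$. The product of the two supports lies in $R_t\cap R_u$. Hence

$$|f_{i_aj_b}-Z_{ab}|=|\lambda_a^{\mathsf T}(F_t-F_u)\mu_b|\le d^2\eta.\qquad\square$$

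Next we pass from small submatrices to whole blocks. For $r\ge1$ we use the maximum volume argument of Goreinov and Tyrtyshnikov (2001).

**Lemma 4.** Assume (3), and assume that the family is a cover or that $r=0$. There are a constant $C=C(r)\ge1$ and a divisive model $G_0$ with $k^{O(\log k)}$ blocks such that

$$|F_t-G_0|\le C\eta\quad\text{on }R_t\text{, for all }t.\tag{4}$$

Moreover, let $0<\zeta\le1$. The intersection of each $R_t$ with each block can be partitioned into $(2/\zeta)^{O(1)}$ rectangles, called *pieces*. Each piece has a *value* $v\in[-C\eta,C\eta]$ such that $|F_t-G_0-v|\le\zeta\eta$ on the piece.

*Proof.* By (3), it suffices for (4) to approximate $f$ to within $O(\eta)$ on covered cells. Work in one block from Lemma 3.

Suppose first that the family is a cover. Fix a cell $(i_0,j_0)$ of the block, and let

$$W_{ij}=f_{ij}-f_{ij_0}-f_{i_0j}+f_{i_0j_0}.$$

Taking these differences removes row and column effects. By Lemma 3, every $(r+1)\times(r+1)$ submatrix of $W$ is entrywise within $\beta=4d^2\eta$ of a singular matrix.

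We claim that $W$ is entrywise within $(r+1)^2\beta$ of a matrix $W'$ of rank at most $r$. This is immediate if $r=0$ or $\operatorname{rank}W\le r$. Otherwise choose an $r\times r$ submatrix $W[P,Q]$ with largest absolute determinant, and set

$$W'=W[\cdot,Q]\,W[P,Q]^{-1}\,W[P,\cdot].$$

Suppose $e=W_{ij}-W'_{ij}\ne0$. Then $i\notin P$ and $j\notin Q$, and the submatrix $V=W[P\cup\{i\},Q\cup\{j\}]$ has $|\det V|=|e|\,|\det W[P,Q]|$. By maximality, all entries of $V^{-1}$ have absolute value at most $1/|e|$. Some $E$ with entries in $[-\beta,\beta]$ makes $V-E$ singular, so $z=V^{-1}Ez$ for some $z\ne0$. Taking maximum norms gives $|e|\le(r+1)^2\beta$, as claimed. Now use $G_0(i,j)=W'_{ij}+f_{ij_0}+f_{i_0j}-f_{i_0j_0}$.

Suppose instead that $r=0$. For each $R_s$ meeting the block, fix a cell $(i_s,j_s)$ in the intersection. Group the rows by the first such $s$ with $i\in I_s$, and the columns by the first such $s'$ with $j\in J_{s'}$. Rows and columns with no such index form additional groups. This gives at most $(k+1)^2$ parts. On a part with no covered cell, put $G_0=0$.

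Any other part has labels $s,s'$ and a covered cell $(i^*,j^*)$. On it, $g_{ij}=f_{ij_s}+f_{i_{s'}j}$ is defined and additive. For a covered cell $(i,j)$ of this part, consider

$$(f_{ij}-g_{ij})-(f_{i^*j^*}-g_{i^*j^*}).$$

This is a signed sum of six covered entries from three rows and three columns of the original block. It vanishes for additive matrices, so by Lemma 3 its absolute value is at most $6d^2\eta$. Take $G_0=g+f_{i^*j^*}-g_{i^*j^*}$.

Finally, $F_t-G_0$ has rank at most $2r+4$ on the intersection of $R_t$ with a block. Lemma 1(b) gives the pieces. The value of a piece can be any entry of $F_t-G_0$ on it. □

### Uniform Error

The following lemma is the argument of Aho, Ullman, and Yannakakis (1983), in the form we need.

**Lemma 5.** Let $\mathcal U$ and $\mathcal V$ be sets of rectangles, with at most $K\ge2$ members in all. Suppose that every member of $\mathcal U$ is disjoint from every member of $\mathcal V$. There is a divisive partition into $K^{O(\log K)}$ blocks, none of which meets both a member of $\mathcal U$ and a member of $\mathcal V$.

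*Proof.* Restrict all rectangles to the current block and discard the empty ones. Stop if $\mathcal V$ is empty. Otherwise each member of $\mathcal U$ has rows disjoint from those of at least half of $\mathcal V$, or columns disjoint from those of at least half of $\mathcal V$. Split off in turn the rows of the members of the first kind. In what remains, split off the columns of the members of the second kind. The rest meets no member of $\mathcal U$. Each part split off meets at most half of $\mathcal V$, and we recurse on it. □

**Theorem 3.** Suppose that a cover by $k$ fits of order $r$ satisfies $|A-F_t|\le\varepsilon$ on $R_t$ for every $t$. Then some divisive model $G$ with $k^{O(\log k)}$ blocks satisfies

$$|A-G|\le(2+\gamma)\varepsilon\quad\text{in every entry.}$$

If $r=0$, the family need not be a cover, and the inequality then holds on all covered cells.

*Proof.* Condition (3) holds with $\eta=2\varepsilon$. Apply Lemma 4 with $\zeta=\gamma/5$. If $\varepsilon=0$, take $G=G_0$.

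Otherwise work in one block of $G_0$. It has $O(k)$ pieces, and intersecting pieces have values differing by at most $(1+2\zeta)\eta$. For each multiple $\theta$ of $\zeta\eta$ in $[-C\eta,(C+1)\eta]$, refine all current blocks by Lemma 5, separating the pieces with $v\le\theta$ from those with $v>\theta+(1+2\zeta)\eta$. There are $O(1)$ such refinements, so the total number of blocks remains $k^{O(\log k)}$.

In a resulting block with a covered cell, take the least value of a piece meeting it, and round this value up to a multiple $\theta$ of $\zeta\eta$. All pieces meeting the block have values in

$$[\theta-\zeta\eta,\ \theta+(1+2\zeta)\eta].$$

On this block, let $G$ be $G_0$ plus the midpoint of the interval. On blocks without covered cells, let $G=G_0$. Then on $R_t$,

$$|F_t-G|\le\zeta\eta+\tfrac12(1+3\zeta)\eta=(1+\gamma)\varepsilon.$$

Adding $|A-F_t|\le\varepsilon$ completes the proof. □

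The exponent $O(\log k)$ is optimal, as the example of Razborov (1990) shows with $\varepsilon=0$. Index rows and columns by the subsets of $[2^\ell]$ of size at most $\ell$, and let the entry at $(x,y)$ indicate whether $x\cap y=\emptyset$. The zeros are covered by $2^\ell$ constant rectangles, one for each element. The ones are covered by $O(\ell^24^\ell)$ rectangles $\{x\subseteq W\}\times\{y\cap W=\emptyset\}$, with the sets $W$ chosen at random. The entries equal $\sum_{z\subseteq x\cap y}(-1)^{|z|}$, which factors the matrix into nonsingular triangular and diagonal matrices. Its rank is thus $2^{\Omega(\ell^2)}=k^{\Omega(\log k)}$, whereas $K$ exclusive blocks of order $r$ give rank at most $(r+2)K$.

For a family that is not a cover, it matters that our blocks may contain uncovered cells. Partitioning only the covered cells is a different problem, with exponential bounds (see Pinto, 2014).

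### Squared Error

Under squared error, pieces with distant values can intersect, so Lemma 5 does not apply. Instead we split until the rectangles intersect about as often as independent events would. Their disagreement then controls the variance of their values. The general idea of conditioning until correlations are small is familiar from Barak, Raghavendra, and Steurer (2011). To obtain a multiplicative guarantee, we need a potential that also tracks small blocks carrying much of the error.

Suppose that at most $K$ rectangles $R_t$, with constant values $v_t$, cover a block $B$. Ignore those that miss $B$. Let $\alpha_t$ and $\alpha_{st}$ be the fractions of the rows of $B$ in $I_t$ and in $I_s\cap I_t$. Define $\beta_t$ and $\beta_{st}$ likewise for columns. Put

$$w_t=\alpha_t\beta_t,\qquad\rho=\sum_tw_t\ge1,\qquad c=\frac1\rho\sum_tw_tv_t,$$

$$V=\sum_tw_t(v_t-c)^2,\qquad\Delta=\sum_{s<t}\alpha_{st}\beta_{st}(v_s-v_t)^2.$$

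Call $B$ *settled* if $(1-\gamma)V\le\Delta$. Measure the shortage of intersections by

$$x_{st}=\Big(1-\frac{\alpha_{st}}{\alpha_s\alpha_t}\Big)_+,\qquad y_{st}=\Big(1-\frac{\beta_{st}}{\beta_s\beta_t}\Big)_+.$$

We have $\alpha_{st}\beta_{st}\ge w_sw_t(1-x_{st}-y_{st})$ and $\sum_{s<t}w_sw_t(v_s-v_t)^2=\rho V$. In an unsettled block, $\rho V-\Delta>\gamma\rho V$. Such a block therefore satisfies

$$\sum_{s<t}w_sw_t(v_s-v_t)^2x_{st}\ge\frac\gamma2\rho V,\tag{5}$$

or the same inequality with $y_{st}$ in place of $x_{st}$.

**Algorithm 2 (Variance Splitting).**

**Input:** A block $B_0$ covered by rectangles with values, and a number of rounds.

**Output:** A divisive partition of $B_0$, and the function $g$ that equals $c$ on each block.

**Initialization:** The only block is $B_0$, and $\tau=\gamma/8$.

**Iteration**, for each unsettled block in each round:

1. Exchange the roles of rows and columns if necessary, so that (5) holds.
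2. For each $s$ and each row $i$, compute
$$\phi_s(i)=\frac1\rho\sum_{t:\,x_{st}>0}w_t\Big(1-\frac{\mathbf 1[i\in I_t]}{\alpha_t}\Big).$$
3. Call row $i$ *marked* if $\phi_s(i)\ge\tau$ for some $s$. Split the marked rows by the first such $s$. The unmarked rows form one more part.

**Lemma 6.** Let $K\ge3$, $|v_t|\le M$, and $0<\zeta<1$. After $O(\log K\log(K/\zeta))$ rounds, Algorithm 2 gives

$$(1-\gamma)\sum_t\|v_t-g\|^2_{R_t}\le\sum_{s<t}(v_s-v_t)^2|R_s\cap R_t|+\zeta M^2|B_0|.\tag{6}$$

Each round multiplies the number of blocks by at most $K+1$.

*Proof.* Put $\theta=1-1/(2\ln K)\in(1/2,1)$. For a block $B$, define

$$\Phi=\sum_tw_t^\theta,\qquad\Psi(B)=|B|\,(V\Phi)^{1/3}.$$

Then $1\le\Phi\le K$. Since $w^\theta\le\sqrt e\,\max(w,1/K)$ on $[0,1]$, we also have $\Phi\le\sqrt e(\rho+1)\le4\rho$. We show that splitting an unsettled block reduces the total $\Psi$ by a factor $1-\Omega(1/\log K)$.

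*Marked rows carry a fixed share of the variance.* Insert $(v_s-v_t)^2\le2(v_s-c)^2+2(v_t-c)^2$ in (5). This gives

$$\sum_sw_s(v_s-c)^2\,\bar\phi_s\ge2\tau V,\qquad\text{where }\bar\phi_s=\frac1\rho\sum_tw_tx_{st}.$$

Here $\bar\phi_s$ is the mean of $\phi_s$ over the rows of $B$ in $I_s$. Since $\phi_s\le1$, at least a fraction $\bar\phi_s-\tau$ of these rows are marked.

Index the parts by $p$. Let $m_p$ be the fraction of rows in part $p$, let $V_p$ and $\Phi_p$ be its values of $V$ and $\Phi$, and let $z_{tp}\alpha_t$ be the fraction of its rows in $I_t$. Thus $\sum_pm_pz_{tp}=1$. Define

$$\pi_p=\frac{m_p}{V}\sum_tw_tz_{tp}(v_t-c)^2.$$

Then $\sum_p\pi_p=1$. Also $m_pV_p\le\pi_pV$, because the weighted mean minimizes the weighted sum of squares. Let $\pi^*$ and $m^*$ be the sums of $\pi_p$ and $m_p$ over the marked parts. The preceding paragraph shows that $\pi^*\ge\tau$.

*The potential falls.* By Hölder's inequality,

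$$\frac{\sum_p\Psi(B_p)}{\Psi(B)}\le\Big(\sum_p\sqrt{m_p\pi_p}\Big)^{2/3}\Big(\sum_p\frac{m_p\Phi_p}{\Phi}\Big)^{1/3}.\tag{7}$$

The first sum is at most 1 by Cauchy–Schwarz, and the second is at most 1 by concavity of $z^\theta$.

If $m^*\le\tau/4$, the first sum is at most

$$\sqrt{m^*\pi^*}+\sqrt{(1-m^*)(1-\pi^*)}\le1-\tfrac12\big(\sqrt{\pi^*}-\sqrt{m^*}\big)^2\le1-\frac\tau8.$$

Suppose instead that $m^*>\tau/4$. On a marked part $p$ with label $s$, averaging $\phi_s\ge\tau$ gives $\sum_tw_t(1-z_{tp})_+\ge\rho\tau$. By Cauchy–Schwarz, $\sum_tw_t(1-z_{tp})_+^2\ge\rho\tau^2$. For $z\ge0$, concavity and Taylor's formula give

$$1+\theta(z-1)-z^\theta\ge\frac{\theta(1-\theta)}2(1-z)_+^2\ge\frac{(1-z)_+^2}{8\ln K}.$$

Using $\sum_pm_pz_{tp}=1$ and $w_t^\theta\ge w_t$, we obtain

$$\Phi-\sum_pm_p\Phi_p=\sum_{p,t}m_pw_t^\theta\big(1+\theta(z_{tp}-1)-z_{tp}^\theta\big)\ge\frac{m^*\rho\tau^2}{8\ln K}\ge\frac{\tau^3\Phi}{128\ln K}.$$

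In both cases (7) is at most $1-\kappa/\ln K$, for some $\kappa>0$ depending only on $\gamma$.

*Conclusion.* Every block has $V\le KM^2$. Hence $\Psi(B_0)\le|B_0|(K^2M^2)^{1/3}$, and every block satisfies $|B|V\le(KM^2)^{2/3}\Psi(B)$. After $T$ rounds, the sum of $|B|V$ over the unsettled blocks is thus at most

$$K^{4/3}M^2|B_0|\,e^{-\kappa T/\ln K}.$$

This is at most $\zeta M^2|B_0|$ for the stated number of rounds. On settled blocks, $(1-\gamma)|B|V\le|B|\Delta$. Summing over all blocks gives (6). □

The additive term in (6) can be made polynomially small. Lemma 4 then lets us absorb it into $D$.

**Theorem 4.** For every cover of an $n\times m$ matrix by $k$ fits of order $r$, there is a divisive model $G$ with at most $k^{O(\log^2k)}\log(2n)\log(2m)$ blocks such that

$$\sum_t\|F_t-G\|_{R_t}^2\le(1+\gamma)D.\tag{8}$$

*Proof.* If $D=0$, use Lemma 4 with $\eta=0$.

Otherwise, for $s<t$, let $E_{st}$ equal $F_s-F_t$ on $R_s\cap R_t$ and zero elsewhere. It has rank at most $2r+4$ and operator norm at most $\sqrt D$. Let $\ell_{st}(i)$ and $\ell'_{st}(j)$ be the diagonal entries of the orthogonal projections onto its column space and its row space. They lie in $[0,1]$, each of the two sets sums to at most $2r+4$, and

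$$E_{st}(i,j)^2\le D\,\ell_{st}(i)\,\ell'_{st}(j).$$

Let $\sigma_i$ be the least integer power of 2 that is at least $1/n$ and at least every $\ell_{st}(i)$. It takes at most $\log_2(2n)$ values, and $\sum_i\sigma_i=O(k^2)$. Define $\sigma'_j$ similarly. Split the rows by $\sigma_i$ and the columns by $\sigma'_j$. On each resulting block $B$, condition (3) holds with the constant $\eta_B=(D\sigma_i\sigma'_j)^{1/2}$, and

$$\sum_B\eta_B^2|B|=D\sum_i\sigma_i\sum_j\sigma'_j=O(k^4D).\tag{9}$$

Apply Lemma 4 in each $B$ with $\zeta=c_0/k^3$, where $c_0>0$ is a small constant. Each block of the resulting model $G_0$ is covered by $k^{O(1)}$ pieces. Let $F'_t$ equal $G_0+v$ on each piece of $R_t$, so that $|F_t-F'_t|\le\zeta\eta_B$ in $B$. Let $D'$ be the quantity (1) for the $F'_t$. By (9) and the triangle inequality,

$$\sqrt{D'}\le(1+O(c_0))\sqrt D,\qquad\sum_t\|F_t-F'_t\|_{R_t}^2=O(c_0^2D).\tag{10}$$

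In each block of $G_0$, apply Lemma 6 to the pieces, with $M=C\eta_B$ and with $\gamma/3$ and $\zeta^2$ in place of $\gamma$ and $\zeta$. This takes $O(\log^2k)$ rounds, which gives the stated number of blocks. Put $G=G_0+g$. Pieces of the same $R_t$ are disjoint, so summing (6) and using (9) yields

$$\Big(1-\frac\gamma3\Big)\sum_t\|F'_t-G\|_{R_t}^2\le D'+O(c_0^2D).$$

Together with (10) and the triangle inequality, this bounds the left side of (8) by $(1+O(c_0))D/(1-\gamma/3)$. Choose $c_0$ small enough. □

## Results

We now take $r=0$ and state the consequences for the score of Cheng and Church. The *residue* $e_t(i,j)$ in $R_t$ is $a_{ij}$ minus the least squares additive fit on $R_t$. The *mean squared residue* $H(R_t)$ is the mean of $e_t^2$, and $R_t$ is a *$\delta$-bicluster* if $H(R_t)\le\delta$.

For a cover satisfying the hypothesis of Theorem 3, every block produced is a $\delta$-bicluster with $\delta=(2+\gamma)^2\varepsilon^2$. When individual residues are not bounded, the following holds.

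**Theorem 5.** Let any $k$ rectangles cover $A$, and let $N_{ij}$ be the number containing $(i,j)$. There is a divisive partition $\mathcal P$ with at most $k^{O(\log^2k)}\log(2n)\log(2m)$ blocks such that

$$\sum_{B\in\mathcal P}|B|\,H(B)\le3\sum_t\sum_{(i,j)\in R_t}N_{ij}\,e_t(i,j)^2.\tag{11}$$

*Proof.* Apply Theorem 4 with $\gamma=1/2$ to the fits $F_t=A-e_t$. Let $\bar F$ be their cellwise mean. By convexity, $\|\bar F-G\|^2\le\frac32D$. The left side of (11) is therefore at most

$$\|A-G\|^2\le2\|A-\bar F\|^2+3D.$$

At each cell, with sums over the rectangles containing it,

$$N_{ij}\sum_te_t^2=N_{ij}^2(a_{ij}-\bar F_{ij})^2+\sum_{s<t}(F_s-F_t)^2.$$

Summing over the cells proves (11). □

In particular, a cover by $k$ $\delta$-biclusters yields a partition of this size whose area-weighted mean score is at most $3k^2\delta$.

A loss polynomial in $k$ is unavoidable in that last statement, because overlapping biclusters can all dilute their residues in the same flat region. Let $s$ and $b$ be powers of 2, and let $k=s^2$ and $n=m=2sb$. Put an $sb\times sb$ Hadamard matrix in one corner of $A$, with zeros elsewhere. Cut the corner into $k$ squares of side $b$, and enlarge each square by all the zero rows and zero columns. This gives a cover by $\delta$-biclusters with $\delta=1/k$.

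The additive fits on any partition into at most $n/8$ rectangles form a matrix of rank at most $n/4$. Since $A$ has $n/2$ singular values equal to $\sqrt{n/2}$, the total squared residue is at least $n^2/8$. The mean score is thus at least $k\delta/8$, however large $n$ is.

## Discussion

For uniformly bounded noise, overlap can shorten a description exponentially, but that saving disappears once the error may grow by a fixed factor greater than two. A hierarchy is then longer by at most a quasi-polynomial amount, and this amount is sometimes necessary. Under squared error, the corresponding boundary is the disagreement of the fits among themselves. Neither threshold moves when an interaction term of fixed rank is allowed.

These are asymptotic statements about the number of blocks. The constants in the exponents are large, and a hierarchy may divide one pathway among many blocks. For fixed $r$ and $\gamma$, the constructions use polynomially many arithmetic operations in $n$, $m$, and $k$, since the bases have bounded size and there are never more than $nm$ nonempty blocks. They start from a given family and do not find one. They also concern biclusters that each fit the data, and do not apply to plaid models, in which overlapping layers are added together (Lazzeroni and Owen, 2002).

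Three questions remain open. We do not know what happens exactly at the two thresholds. We do not know whether the number of blocks in Theorem 4 can be lowered to $k^{O(\log k)}$. Finally, the loss in mean score for covers by $\delta$-biclusters lies between order $k$ and order $k^2$, and removing the weights $N_{ij}$ from (11) would close this gap.

## References

Aguilar-Ruiz, J.S. 2005. Shifting and scaling patterns from gene expression data. *Bioinformatics* 21:3840-3845.

Aho, A.V., Ullman, J.D., and Yannakakis, M. 1983. On notions of information transfer in VLSI circuits. *STOC '83*, 133-139.

Awerbuch, B., and Kleinberg, R.D. 2004. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC '04*, 45-53.

Babai, L., Frankl, P., and Simon, J. 1986. Complexity classes in communication complexity theory. *FOCS '86*, 337-347.

Barak, B., Raghavendra, P., and Steurer, D. 2011. Rounding semidefinite programming hierarchies via global correlation. *FOCS '11*, 472-481.

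Bentert, M., Drange, P.G., and Haugen, E. 2025. Overlapping biclustering. arXiv:2505.05213.

Cheng, Y., and Church, G.M. 2000. Biclustering of expression data. *ISMB 2000*, 93-103.

Gál, A. 2001. A characterization of span program size and improved lower bounds for monotone span programs. *Comput. Complexity* 10:277-296.

Goreinov, S.A., and Tyrtyshnikov, E.E. 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280:47-51.

Harsha, P., Jain, R., and Radhakrishnan, J. 2016. Partition bound is quadratically tight for product distributions. *ICALP 2016*.

Hartigan, J.A. 1972. Direct clustering of a data matrix. *JASA* 67:123-129.

Karchmer, M., and Wigderson, A. 1990. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3:255-265.

Lazzeroni, L., and Owen, A. 2002. Plaid models for gene expression data. *Statistica Sinica* 12:61-86.

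Madeira, S.C., and Oliveira, A.L. 2004. Biclustering algorithms for biological data analysis: a survey. *IEEE/ACM Trans. Comput. Biol. Bioinform.* 1:24-45.

Pinto, T. 2014. Biclique covers and partitions. *Electron. J. Combin.* 21(1):P1.19.

Razborov, A.A. 1990. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica* 10:81-93.

Smyth, C. 2002. Reimer's inequality and Tardos' conjecture. *STOC '02*, 218-221.

Whang, J.J., and Dhillon, I.S. 2020. Non-exhaustive, overlapping co-clustering: an extended analysis. arXiv:2004.11530.
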